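# Lossy Multi-User Non-Linearly Separable Distributed Computing: Effective Degrees and the Accuracy–Server Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ servers and $K$ users who request polynomials in $L$ real subfunction outputs, with individual degrees below $P$ and at most $\Gamma$ outputs per monomial. Each server handles $\Gamma$ outputs and $\Lambda$ consecutive powers of each. It reaches $\Delta$ users, who decode linearly. Khalesi, Tanha, Malak and Elia gave a lossless scheme with order $\binom L\Gamma KP^\Gamma/(\Delta+\Lambda^\Gamma)$ servers, and left open the converse and the lossy tradeoff.

We show that at relative error $\epsilon=e^{-t}\le1/e$, the same order is achievable with $P$ and $\Lambda$ replaced by the *effective degrees* $t\log(1+P/t)$ and $t\log(1+\Lambda/t)$. This holds for all demands and all real inputs, with the error normalized by the norms of the coefficient and monomial vectors.

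For i.i.d. Gaussian coefficients and i.i.d. outputs uniform on $[0,1]$, we prove a mean-square converse that allows overlapping, demand-dependent designs. It matches the scheme up to a factor depending only on $\Gamma$ whenever $\epsilon\le\min\{\epsilon_0(\Gamma),1/(K\Lambda\log 2P)\}$. Thus, with the other parameters fixed, tolerating error $1/P$ lowers the optimal number of servers from $\Theta(P^\Gamma)$ to $\Theta(\log^{2\Gamma}P)$. We also find the exact leading constant when the other parameters are fixed, $\log P\ll t\ll P$, and $\Delta+\Lambda^\Gamma-1$ divides $K$.

## I. Introduction

Many distributed workloads depend non-linearly on their intermediate results. Khalesi, Tanha, Malak and Elia [1] modeled such workloads by letting each user request a polynomial in the outputs of $L$ real subfunctions. By tiling the tensor of coefficients, they achieved exact recovery with

$$N\le\frac K\Delta\binom L\Gamma\min(\Delta,\Lambda^\Gamma)\Big(\frac P\Lambda\Big)^\Gamma \tag{1}$$

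servers when $\Delta\mid K$ and $\Lambda\mid P$. They asked for converse bounds, and for the tradeoff between accuracy and the resources $\Gamma,\Delta,\Lambda$.

We address both questions. Under exact recovery, distinct monomials are linearly independent and behave like unrelated files. Under approximate recovery they do not, as the following example shows.

**Example 1.** A user requests $W^{100}$, where $W\in[-1,1]$, but receives only $W^{98}$ and $W^{102}$. The coefficient vector of the request is orthogonal to those of the received signals. Nevertheless,

$$\Big|W^{100}-\tfrac12(W^{98}+W^{102})\Big|=\tfrac12W^{98}(1-W^2)^2<1.1\cdot10^{-4}.$$

A lossy scheme can therefore deliver accurate function values without approximating the demand tensor at all.

This effect also makes a converse difficult. A server helps with exponents that it never computes, and cancellations among several servers extend their joint reach.

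### A. Related Works

For linearly separable demands, Khalesi and Elia [2] developed tessellation schemes and analyzed their lossy performance through the Marchenko–Pastur law, with optimality under disjoint-support assumptions. Namboodiri, Peter, Malak and Elia [3] improved the lossless scheme by a nullspace construction and gave a degrees-of-freedom converse. Theorem 3 uses a transposed form of their construction. Approximate coded computing (e.g., [4]) treats non-linear functions with a different goal, namely resilience to stragglers.

The redundancy of real monomials is classical [5], [6]. Beckermann and Townsend [7] proved that real Vandermonde and positive definite Hankel matrices of size $P$ have numerical rank $O(\log P\log(1/\epsilon))$; see also [8]. Moroz [9] approximates a polynomial piecewise, on about $\log(P/t)$ scales with about $t$ coefficients per piece. We do not claim this one-variable low-rank phenomenon as new. Those results do not address exponent windows, and they give no lower bound for a network with many users and variables.

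We also use geometrically spaced nodes as in Newman [10], Smolyak's sparse grids [11], and Warren's sign-pattern method [12]. Lemma 3 is a several-variable substitute for the determinant formula for Blaschke–Potapov products [13].

### B. Our Contributions

For $t=\log(1/\epsilon)\ge1$ and $X\ge1$, define the *effective degree* $X_\epsilon$ and the server count $\Psi(\epsilon)$ by

$$X_\epsilon\triangleq t\log\Big(1+\frac Xt\Big),\qquad \Psi(\epsilon)\triangleq\binom L\Gamma\frac{K\,P_\epsilon^\Gamma}{\Delta+\Lambda_\epsilon^\Gamma}. \tag{2}$$

- **A scheme for all real inputs:** Order $\Psi(\epsilon)$ servers suffice for every demand and every real input. The task assignment and topology depend on neither (Theorem 1).
- **A converse without support assumptions:** For Gaussian demands and uniform inputs, order $\Psi(\epsilon)$ servers are necessary once $\epsilon\le\min\{\epsilon_0(\Gamma),1/(K\Lambda\log2P)\}$. For any $\epsilon\le\epsilon_0(\Gamma)$, the gap is at most logarithmic in $K\Lambda\log2P$ (Theorem 2). The main tool is a determinant inequality that limits the combined help of servers with distant exponents.
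- **An exact asymptotic rate:** In the same random model, fix $K,L,\Gamma,\Delta,\Lambda$ with $(\Delta+\Lambda^\Gamma-1)\mid K$, and let $\log P\ll t\ll P$. Theorem 3 shows that the optimal number of servers is
$$(1+o(1))\,\frac{K}{\Delta+\Lambda^\Gamma-1}\binom L\Gamma\frac1{\Gamma!}\Big(\frac{2P_\epsilon}{\pi^2}\Big)^\Gamma.$$

Appendix B extends the order characterization to multi-shot systems.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\mathbf W^{\mathbf p}=\prod_\ell W_\ell^{p_\ell}$. Logarithms are natural unless a base is shown. The constants $c,C$, and those implicit in $\lesssim,\gtrsim,\asymp$, depend only on $\Gamma$. The function $x\mapsto x\log(1+X/x)$ is increasing, and multiplying $x$ by $a\ge1$ multiplies it by at most $a$. We use this freely, along with

$$\max\{\log(1+X),\ (\log2)\min(X,t)\}\le X_\epsilon\le\min\{X,\ t\log(1+X)\}.$$

## II. System Model

We use the homogeneous single-shot model of [1], with $P\ge2$, $\Lambda\le P$, $\Gamma\le L$ and $\Delta\le K$. Monomials are indexed directly by their exponents.

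*a) Demand Phase:* Let $\mathbf W\in\mathbb R^L$ collect the subfunction outputs. Let $\mathbf v(\mathbf W)$ list the monomials $\mathbf W^{\mathbf p}$ for which $\mathbf p\in\{0,\dots,P-1\}^L$ has at most $\Gamma$ non-zero entries. User $k$ requests $F_k(\mathbf W)=\langle\mathbf c_k,\mathbf v(\mathbf W)\rangle$.

*b) Non-Linear Computing Phase:* A *window* is a set of at most $\Lambda$ consecutive integers in $\{0,\dots,P-1\}$. Server $n$ is assigned a set $\mathcal S_n\subseteq[L]$ with $|\mathcal S_n|\le\Gamma$, and a window for each $\ell\in\mathcal S_n$. It computes a linear combination $z_n$ of the monomials in these variables whose exponents lie in these windows.

*c) Communication Phase:* Server $n$ sends $z_n$ to at most $\Delta$ users. The vector of decoded values is $\mathbf F'=\sum_n\mathbf d_nz_n$, where each $\mathbf d_n\in\mathbb R^K$ has at most $\Delta$ non-zero entries.

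All assignments and coefficients may depend measurably on the demands, but not on the value of $\mathbf W$. Arithmetic is exact, as in [1].

*d) Accuracy:* Let the entries of the $\mathbf c_k$ be i.i.d. standard Gaussian, and let $\mathbf W$ be independent of them and uniform on $[0,1]^L$. We denote by $N^*(\epsilon)$ the least $N$ for which some scheme satisfies

$$\mathbb E\sum_k(F_k-F_k')^2\le\epsilon^2\,\mathbb E\sum_kF_k^2. \tag{3}$$

The optimal system rate is $K/N^*(\epsilon)$.

## III. Problem Formulation in Hilbert Space Form

For the converses, we separate the $\binom L\Gamma$ sets of variables. Let $\mathcal H=L^2([0,1]^\Gamma;\mathbb R^K)$. An *atom* with exponent $\mathbf p$ is a function $\mathbf d\,\mathbf x^{\mathbf p}$, where $\mathbf d\in\mathbb R^K$.

**Definition 1.** An *$n$-server space* is a subspace

$$\mathcal A=\operatorname{span}\{\mathbf d_j\mathbf x^{\mathbf a_j+\mathbf q}:\ j\in[n],\ \mathbf q\in\{0,\dots,\Lambda-1\}^\Gamma\}$$

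with $\|\mathbf d_j\|_0\le\Delta$ and $\mathbf a_j\in[P-1]^\Gamma$. We write $\delta_n(f)=\inf_{\mathcal A}\operatorname{dist}(f,\mathcal A)$.

With i.i.d. standard Gaussian vectors $\mathbf g_{\mathbf p}\in\mathbb R^K$, set

$$f=\sum_{\mathbf p\in[P-1]^\Gamma}\omega_{\mathbf p}\,\mathbf g_{\mathbf p}\,\mathbf x^{\mathbf p},\qquad\omega_{\mathbf p}=\prod_\ell\frac{p_\ell}{p_\ell+1}\in[2^{-\Gamma},1]. \tag{4}$$

Let $H=\sum_{p=1}^{P-1}(2p+1)^{-1}$ and $V=K(1+H)^\Gamma$. Then $\mathbb E\|f\|^2\le V\lesssim K\log^\Gamma(1+P)\le KP_\epsilon^\Gamma$.

**Lemma 1.** *We have $\mathbb E\sum_kF_k^2\le\binom L\Gamma V$. The demands determine functions $f_Q$, one for each $\Gamma$-subset $Q\subseteq[L]$ and each distributed as $f$, such that every scheme satisfies*

$$\mathbb E_{\mathbf W}\sum_k(F_k-F'_k)^2\ge\sum_Q\delta_{N_Q}(f_Q)^2,\qquad N_Q=|\{n:\mathcal S_n=Q\}|.$$

*Proof.* The demanded energy is $K\sum_{j\le\Gamma}\binom LjH^j$, and $\binom Lj\le\binom L\Gamma\binom\Gamma j$. This gives the first claim.

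Let $E_\ell$ average over $W_\ell$. The operators $\Pi_Q=\prod_{\ell\in Q}(I-E_\ell)\prod_{\ell\notin Q}E_\ell$ are orthogonal projections with mutually orthogonal ranges. Among admissible monomials, only those with support exactly $Q$ survive $\Pi_Q$. Hence only servers with $\mathcal S_n=Q$ contribute to $\Pi_Q\mathbf F'$. Moreover,

$$\operatorname{Cov}(W_\ell^p,W_\ell^q)=\frac p{p+1}\cdot\frac q{q+1}\cdot\frac1{p+q+1}.$$

So $\Pi_Q\mathbf W^{\mathbf p}\mapsto\omega_{\mathbf p}\mathbf x^{\mathbf p}$ extends to an isometry. It maps $\Pi_Q\mathbf F$ to a copy $f_Q$ of $f$, and $\Pi_Q\mathbf F'$ into an $N_Q$-server space. Bessel's inequality finishes the proof. ∎

## IV. Main Results

Section IV-A constructs the scheme, Section IV-B proves the converse, and Section IV-C determines the leading constant at high accuracy. Appendix A collects the classical facts that we use.

### A. Achievable System Rate

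**Theorem 1.** *For every $0<\epsilon\le1/e$, there is a scheme with $N\lesssim\Psi(\epsilon)$ servers such that*

$$|F_k(\mathbf W)-F'_k(\mathbf W)|\le\epsilon\,\|\mathbf c_k\|\,\|\mathbf v(\mathbf W)\| \tag{5}$$

*for all demands, all $k$ and all $\mathbf W\in\mathbb R^L$. Its variable sets, windows and topology do not depend on the demands. It also satisfies (3) under any law of $\mathbf W$ with finite moments. In particular, $N^*(\epsilon)\lesssim\Psi(\epsilon)$.*

*Proof.* Part I treats one variable, and Part II builds the network.

**Part I (Low-Rank Windows).**

**Lemma 2.** *Let $1\le\Lambda\le P$, $0<\epsilon\le1/e$ and $\mathbf u(w)=(1,w,\dots,w^{P-1})^\intercal$. There are $n\lesssim P_\epsilon/\Lambda_\epsilon$ matrices $\mathbf A_j$, each of rank $\lesssim\Lambda_\epsilon$ and with its non-zero columns in one window, such that*

$$\Big\|\mathbf u(w)-\sum_{j=1}^n\mathbf A_j\mathbf u(w)\Big\|\le\epsilon\|\mathbf u(w)\|\qquad\text{for all }w\in\mathbb R.$$

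*Proof of Lemma 2.* Put $\bar P=P-1$ and $r=\lceil2t\rceil+3$, so that $2^{-r}\le\epsilon/8$. Reversing $\mathbf u(w)$ gives $w^{\bar P}\mathbf u(1/w)$. It therefore suffices to approximate the coordinates $p\le\bar P/2$ with error $\frac\epsilon2\|\mathbf u(w)\|$.

Let $h_p(w)=\max(|w|^{p/2},|w|^{\bar P-p/2})$. Call an approximant of $w^p$ *good* if its error is at most $2^{-r}h_p(w)$ for all real $w$. Since $\sum_{p\le\bar P/2}h_p(w)^2\le2\|\mathbf u(w)\|^2$, a vector of good approximants has error at most $\frac\epsilon4\|\mathbf u(w)\|$.

Our approximants of $w^p$ use only exponents with the parity of $p$. Goodness thus needs checking only for $w=e^y>0$. Interpolate the function $s\mapsto w^s$ by a polynomial at $k$ nodes, and evaluate at $s=p$. This gives a combination of $k$ powers of $w$, with coefficients independent of $w$. If $p$ and the nodes lie in $[a,b]$, the Lagrange remainder is at most

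$$\frac{((b-a)|y|)^k}{k!}\max(w^a,w^b)\le2^{-k}\max\big(w^{a-2(b-a)},w^{b+2(b-a)}\big). \tag{6}$$

*a) Step 1: Short windows.* Keep the exponents below $16r$ exactly. Split the other exponents $p\le\bar P/2$ into $O(\log(1+P/t))$ consecutive blocks of the form $[a,9a/8)$, with integer $a\ge16r$.

For $p$ in such a block, use the $r$ nodes of its parity in the run $\{a,\dots,a+2r-1\}\subset[a,9a/8)$. The exponents on the right of (6) are $3a/4$ and $11a/8$. Both lie in $[p/2,3p/2]\subseteq[p/2,\bar P-p/2]$, so the approximant is good. Let $\mathbf A'$ be the resulting matrix.

If $\Lambda<120r$, cut the initial segment and the runs into windows, and split the columns of $\mathbf A'$ accordingly. This gives $\lesssim1+P_\epsilon/\Lambda\lesssim P_\epsilon/\Lambda_\epsilon$ matrices of rank at most $\Lambda\lesssim\Lambda_\epsilon$, as required.

*b) Step 2: Long windows.* Suppose $\Lambda\ge120r$. Put $k=\lfloor\Lambda/2\rfloor$ and $\alpha=k/(30r)\ge2$, so that $\log\alpha\asymp\log(1+\Lambda/t)$. Partition the exponents $p\le\bar P/2$ into intervals of three types:

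1. The exponents below $\Lambda$, which one window supplies exactly.
2. At most $1+\log(P/\Lambda)/\log\alpha$ integer intervals $[a,b]$ with $b\le\alpha a$, covering $\Lambda\le p\le\bar P/7$.
3. The remaining exponents, grouped by the $O(1)$ blocks of Step 1 that they meet. Each block's run fits in one window.

There are $\lesssim P_\epsilon/\Lambda_\epsilon$ intervals. For $p$ in an interval of type 2, use the first $k$ nodes of its parity in the window $\{b,\dots,b+\Lambda-1\}\subset[p,2b]$. We check that this approximant is good.

If $w\ge1$, then (6) bounds the error by $2^{-k}w^{6b}\le2^{-r}h_p(w)$. If $w<1$ and $b|y|\le k/(4e)$, the left side of (6) is at most $(2eb|y|/k)^kw^p\le2^{-r}h_p(w)$.

In the remaining case, $w<1$ and $p|y|/2\ge k/(8e\alpha)\ge r$. Let $p+2i$ be the smallest node. In Newton's form, the interpolant consists of the first $k$ terms of

$$w^p=w^{p+2i}\sum_{j\ge0}\binom{i+j-1}{j}(1-w^2)^j.$$

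All terms are non-negative, so the error is at most $w^p\le e^{-r}w^{p/2}\le2^{-r}h_p(w)$.

*c) Step 3: Reducing the rank.* For each interval $X$, we now have good approximants $\mathbf B_X\mathbf u$ of the subvector $\mathbf u_X$, where $\mathbf B_X$ uses one window. The submatrix $\mathbf A'_X$ formed by the rows $X$ of $\mathbf A'$ also gives good approximants. Its rank is $\lesssim r\log\alpha\lesssim\Lambda_\epsilon$, because $X$ meets $O(\log\alpha)$ blocks.

Let $\Pi_X$ project orthogonally onto the range of $\mathbf A'_X$. Then

$$\|\mathbf u_X-\Pi_X\mathbf B_X\mathbf u\|\le\|\mathbf u_X-\mathbf A'_X\mathbf u\|+\|\mathbf u_X-\mathbf B_X\mathbf u\|.$$

The matrices $\Pi_X\mathbf B_X$ therefore have the required ranks, windows and total error. ∎

**Part II (Construction of the Scheme).** Apply Lemma 2 with length $P-1$, window size $\min(\Lambda,P-1)$ and accuracy $\epsilon/(2\Gamma)$. Multiplying by $w$ gives an approximation $\sum_j\mathbf A_j\mathbf u_+(w)$ of $\mathbf u_+(w)=(w,\dots,w^{P-1})^\intercal$. Substitute it for every factor in

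$$\mathbf v(\mathbf W)=\bigoplus_{|S|\le\Gamma}\ \bigotimes_{\ell\in S}\mathbf u_+(W_\ell).$$

The resulting vector $\mathbf v'(\mathbf W)$ satisfies

$$\|\mathbf v-\mathbf v'\|\le\Big(\big(1+\tfrac\epsilon{2\Gamma}\big)^\Gamma-1\Big)\|\mathbf v\|\le\epsilon\|\mathbf v\|, \tag{7}$$

and the same holds in each direct summand. Hence $F'_k=\langle\mathbf c_k,\mathbf v'\rangle$ satisfies (5). Averaging over $\mathbf c_k$ gives (3).

The vector $\mathbf v'$ is a sum of *tiles* $\bigotimes_{\ell\in S}\mathbf A_{j_\ell}\mathbf u_+(W_\ell)$. Their number is at most

$$\sum_{i\le\Gamma}\binom Lin^i\le\binom L\Gamma(n+1)^\Gamma\lesssim\binom L\Gamma(P_\epsilon/\Lambda_\epsilon)^\Gamma.$$

The entries of a tile span a space of dimension $m\lesssim\Lambda_\epsilon^\Gamma$, and one server can compute any element of this space. We can send each user its own combination with $K$ servers. Alternatively, we can send a basis to all users with $m\lceil K/\Delta\rceil$ servers. The better choice costs $\lesssim K\Lambda_\epsilon^\Gamma/(\Delta+\Lambda_\epsilon^\Gamma)$ per tile, which proves Theorem 1. ∎

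### B. Converse

**Theorem 2.** *Let $\tau=\log(K\Lambda\log2P)$. There is $\epsilon_0=\epsilon_0(\Gamma)>0$ such that, under the Gaussian–uniform criterion (3) and for all $0<\epsilon\le\epsilon_0$,*

$$N^*(\epsilon)\gtrsim\binom L\Gamma\frac{K\,P_\epsilon^\Gamma}{\Delta(1+\tau/t)+\Lambda_\epsilon^\Gamma}. \tag{8}$$

*Consequently, $N^*(\epsilon)\asymp\Psi(\epsilon)$ whenever $\epsilon\le\min\{\epsilon_0,1/(K\Lambda\log2P)\}$.*

*Proof.* Part I proves a determinant inequality. Part II shows that any fixed design with few servers leaves a high-dimensional residual. Part III allows the design to depend on the demands.

**Part I (A Determinant Inequality).** For a finite family $Y$ in $\mathcal H$ and a finite-dimensional subspace $\mathcal C$, let $\mathbf G(Y|\mathcal C)$ be the Gram matrix of the projections of $Y$ onto $\mathcal C^\perp$. Its quadratic form is $\boldsymbol\alpha\mapsto\operatorname{dist}^2(\sum_i\alpha_iY_i,\mathcal C)$. Write $\mathbf G(Y)$ when $\mathcal C=0$.

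**Lemma 3.** *Let $Y$ be a finite family of atoms with exponents in a finite grid $G_1\times\dots\times G_\Gamma$, and set*

$$B_\ell(p)=\prod_{q\in G_\ell}\frac{p-q}{p+q+1},\qquad\beta(\mathbf p)=\max_\ell|B_\ell(p_\ell)|.$$

*If $\mathcal C$ is spanned by $r$ atoms with exponents $\mathbf p^{(1)},\dots,\mathbf p^{(r)}$, then*

$$\det\mathbf G(Y|\mathcal C)\ge\det\mathbf G(Y)\prod_{j=1}^r\beta(\mathbf p^{(j)})^2.$$

*Proof of Lemma 3.* Add the atoms one at a time. Let $\mathcal C$ be the current span, and let $a\notin\mathcal C$ be the next atom, with exponent $\mathbf p$. Computing $\det\mathbf G(Y\cup\{a\}|\mathcal C)$ in two orders gives

$$\det\mathbf G(Y|\mathcal C+\mathbb Ra)\operatorname{dist}^2(a,\mathcal C)=\det\mathbf G(Y|\mathcal C)\operatorname{dist}^2(a,\mathcal C+\operatorname{span}Y).$$

Choose a unit vector $g\perp\mathcal C$ with $\langle g,a\rangle=\operatorname{dist}(a,\mathcal C)$. Fact 2 provides an isometry $T_\ell$ such that $\langle T_\ell g,b\rangle=B_\ell(q_\ell)\langle g,b\rangle$ for every atom $b$ with exponent $\mathbf q$. Thus $T_\ell g$ is a unit vector orthogonal to both $\mathcal C$ and $Y$. It follows that

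$$\operatorname{dist}(a,\mathcal C+\operatorname{span}Y)\ge|\langle T_\ell g,a\rangle|=|B_\ell(p_\ell)|\operatorname{dist}(a,\mathcal C).$$

Maximizing over $\ell$ completes the step. ∎

The loss caused by an atom depends only on its exponent, however much it cancels against other atoms.

**Part II (The Residual of a Fixed Design).**

**Lemma 4.** *There are $c_0,t_0>0$, depending only on $\Gamma$, with the following property. Let $t\ge t_0$ and $n\le c_0KP_\epsilon^\Gamma/\Lambda_\epsilon^\Gamma$. For any fixed $n$-server space $\mathcal A$, the covariance $\mathbf C$ of the projection of $f$ onto $\mathcal A^\perp$ satisfies*

$$\log\det(I+\mathbf C/\epsilon)\ge c_0KP_\epsilon^\Gamma\,t.$$

*Proof of Lemma 4.* Let $m=\min(\lfloor c_1t\rfloor,\lfloor P/2\rfloor)$ and $\eta=(16m)^\Gamma\epsilon$. The constant $c_1\le1$ is fixed in Step 4. For large $t_0$, we have $m\ge1$ and $\eta\le1$. Let $J\ge1$ be the largest integer with $2\cdot4^{J-1}m\le P$. Then $J\gtrsim\log(1+P/m)$, so $mJ\gtrsim P_\epsilon$ once $c_1$ is fixed.

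*a) Step 1: Random test grids.* Put $y_i=4^im$ for $0\le i<J$. Take independent offsets $o_{\ell,i}$, uniform on $\{0,\dots,4^i-1\}$, and let

$$G_{\ell,i}=\{y_i+o_{\ell,i}+4^ij:\ 0\le j<m\}\subset[y_i,2y_i).$$

A *cell* is an index $\mathbf i\in\{0,\dots,J-1\}^\Gamma$. Let $Y_{\mathbf i}$ consist of the $Km^\Gamma$ unit atoms $\mathbf e_k\mathbf x^{\mathbf p}/\|\mathbf x^{\mathbf p}\|$, with $k\in[K]$ and $\mathbf p\in\prod_\ell G_{\ell,i_\ell}$. Define

$$\Phi(Y|\mathcal C)=\log\det\big(I+\mathbf G(Y|\mathcal C)/\eta\big)=\log\det\Big(I+\eta^{-1}\sum_{a\in Y}\bar a\otimes\bar a\Big),$$

where $\bar a$ is the projection of $a$ onto $\mathcal C^\perp$. This quantity is non-negative, increasing in $Y$ and decreasing in $\mathcal C$. It also satisfies

$$\Phi(Y\cup Y'|\mathcal C)\ge\Phi(Y|\mathcal C)+\Phi(Y'|\mathcal C+\operatorname{span}Y).$$

Indeed, the Schur complement of the $Y$-block is obtained by minimizing the quadratic form over the coefficients of $Y$. It therefore dominates $I+\mathbf G(Y'|\mathcal C+\operatorname{span}Y)/\eta$.

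An integer $p\in[y_i,2y_i)$ belongs to $G_{\ell,i}$ with probability $4^{-i}$, and $\|x^p\|^{-2}=2p+1<4y_i$. For $Y=\bigcup_{\mathbf i}Y_{\mathbf i}$ and $\mathcal C=\mathcal A$, equation (4) thus gives $\mathbb E\sum_{a\in Y}\bar a\otimes\bar a\preceq(16m)^\Gamma\mathbf C$. By concavity of $\log\det$,

$$\log\det(I+\mathbf C/\epsilon)\ge\mathbb E\sum_{\mathbf i}\Phi_{\mathbf i},\qquad\Phi_{\mathbf i}\triangleq\Phi\Big(Y_{\mathbf i}\,\Big|\,\mathcal A+\sum_{\mathbf i'\ne\mathbf i}\operatorname{span}Y_{\mathbf i'}\Big). \tag{9}$$

We bound the sum for every choice of offsets.

*b) Step 2: Near and far servers.* Put

$$\rho=\log_4(1+\Lambda/m),\qquad b=(\Gamma+1)\rho+1,\qquad\lambda=3b\min(\Lambda,m).$$

Considering $\Lambda\le m$ and $\Lambda>m$ separately shows that $\lambda\lesssim m\log(1+\Lambda/m)\le\Lambda_\epsilon$. For $c_0$ small in terms of $c_1$, we therefore have

$$n\lambda^\Gamma\le K(mJ)^\Gamma/4. \tag{10}$$

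Give a server with corner $\mathbf a$ the position $\boldsymbol\xi$ defined by $m4^{\xi_\ell}=\max(a_\ell+\frac12,m)$. The server is *near* cell $\mathbf i$ if $\|\mathbf i-\boldsymbol\xi\|_\infty<b$, and *far* otherwise. Let $\nu_{\mathbf i}$ count the near servers, and call the cell *light* if

$$\nu_{\mathbf i}\min(\Lambda,m)^\Gamma\le Km^\Gamma/2.$$

A server is near at most $(3b)^\Gamma$ cells. By (10), at least half of the cells are light.

Let $B_\ell$ and $\beta_{\mathbf i}$ be the functions of Lemma 3 for cell $\mathbf i$. Write $s=p+\frac12$ and $y=y_{i_\ell}$. Since $\log\frac{1+u}{1-u}\le3u$ for $0\le u\le\frac12$,

$$-\log|B_\ell(p)|\le6m\min(s/y,\,y/s)\qquad\text{if }s\le y/2\text{ or }s\ge4y. \tag{11}$$

An atom of another cell $\mathbf i'$ therefore has $-\log\beta_{\mathbf i}\le12m\,4^{-\|\mathbf i-\mathbf i'\|_\infty}$. Summing over all atoms of the other cells,

$$\sum_{\text{atoms of other cells}}-\log\beta_{\mathbf i}\lesssim Km^{\Gamma+1}. \tag{12}$$

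In coordinate $\ell$, every exponent of a server satisfies $s\le m4^{\xi_\ell+\rho}$. If $\xi_\ell>0$, it also satisfies $s\ge m4^{\xi_\ell}$. For a far server, the coordinate attaining $\|\mathbf i-\boldsymbol\xi\|_\infty$ thus has

$$\min(s/y,\,y/s)\le4^{\rho-\|\mathbf i-\boldsymbol\xi\|_\infty}\le\tfrac14.$$

Let $\phi_{\mathbf i}$ be the sum of $-\log\beta_{\mathbf i}$ over the atoms of all far servers. Grouping cells into shells gives $\sum_{\|\mathbf i-\boldsymbol\xi\|_\infty\ge b}4^{-\|\mathbf i-\boldsymbol\xi\|_\infty}\lesssim b^\Gamma4^{-b}$. Using (11), the bound $\Lambda4^{-\rho}\le\min(\Lambda,m)$, and (10), we obtain

$$\sum_{\mathbf i}\phi_{\mathbf i}\lesssim nm\Lambda^\Gamma b^\Gamma4^{\rho-b}\le mn\lambda^\Gamma\le mK(mJ)^\Gamma. \tag{13}$$

*c) Step 3: The contribution of a light cell.* If $\Lambda\le m$, let $U=\mathbb R^K$ and $q=\nu_{\mathbf i}\Lambda^\Gamma$. If $\Lambda>m$, let $U$ be the orthogonal complement of the vectors $\mathbf d_j$ of the near servers, and let $q=0$. In both cases,

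$$m^\Gamma\dim U-q\ge Km^\Gamma/2.$$

Define $Y'$ like $Y_{\mathbf i}$, but with an orthonormal basis of $U$ in place of the $\mathbf e_k$. Replacing $Y_{\mathbf i}$ by $Y'$ cannot increase $\Phi_{\mathbf i}$. Next, project the vector coefficient of every conditioning atom onto $U$. This projection fixes $Y'$ and contracts distances, so it cannot increase $\Phi_{\mathbf i}$ either. At most $q$ near atoms remain non-zero.

Let $\mathcal C$ be the span of the projected atoms of far servers and other cells. Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $\mathbf G(Y'|\mathcal C)$, so that $\gamma_1\le m^\Gamma$. Conditioning on the near atoms changes this matrix by rank at most $q$. By interlacing,

$$\Phi_{\mathbf i}\ge\sum_{j>q}\log\frac{\gamma_j}\eta\ge\frac{Km^\Gamma}2\log\frac1\eta+\log\det\mathbf G(Y'|\mathcal C)-q\Gamma\log m.$$

By Fact 1, the normalized monomials with exponents in $G_{\ell,i_\ell}$ have Gram determinant at least

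$$\prod_{j=0}^{m-1}\frac{j!\,(m-1-j)!}{(4m)^{m-1}}\ge(8e)^{-m^2}.$$

The matrix $\mathbf G(Y')$ is the Kronecker product of $\Gamma$ such Gram matrices with an identity. Hence $\log\det\mathbf G(Y')\ge-CKm^{\Gamma+1}$. Lemma 3 and (12) now give

$$\Phi_{\mathbf i}\ge\frac{Km^\Gamma}2\log\frac1\eta-CKm^{\Gamma+1}-2\phi_{\mathbf i}.$$

*d) Step 4: Summing over light cells.* By (9) and (13),

$$\log\det(I+\mathbf C/\epsilon)\ge K(mJ)^\Gamma\Big(\frac{t-\Gamma\log(16m)}4-C_1m\Big),$$

where $C_1$ depends on $\Gamma$ but not on $c_1$. Choose $c_1$ small and $t_0$ large so that the last factor is at least $t/8$. Then choose $c_0$ small enough. ∎

**Part III (Demand-Dependent Designs).** For a small constant $c_2\le c_0$, let

$$n=\Big\lfloor\frac{c_2KP_\epsilon^\Gamma}{\Delta(1+\tau/t)+\Lambda_\epsilon^\Gamma}\Big\rfloor.$$

*a) Step 1: Reducing the dimension.* Apply (7) with windows of size one to a summand with $|S|=\Gamma$. This gives an exponent set $X$ with $|X|\lesssim P_\epsilon$ and the following property. If $\mathcal X$ is the span of all atoms with exponents in $X^\Gamma$, then the orthogonal projection $\tilde f$ of $f$ onto $\mathcal X$ satisfies $\mathbb E\|f-\tilde f\|^2\le\epsilon^2V$. By Markov's inequality, with probability at least $7/9$,

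$$\|f\|\le3\sqrt V,\qquad\|f-\tilde f\|\le3\epsilon\sqrt V. \tag{14}$$

*b) Step 2: A finite list of designs.* Fix an orthonormal basis of $\mathcal X$, and let $r=K|X|^\Gamma$ be its size. Let $\mathbf M(\mathcal A)$ be the matrix of the form $g\mapsto\|\Pi_{\mathcal A}g\|^2$ on $\mathcal X$, where $\Pi_{\mathcal A}$ is the orthogonal projection onto $\mathcal A$. Then

$$\mathbf M(\mathcal A)=\lim_{\theta\downarrow0}\mathbf Z^\intercal(\mathbf G+\theta I)^{-1}\mathbf Z.$$

Here $\mathbf G$ is the Gram matrix of the $n\Lambda^\Gamma$ spanning atoms, and $\mathbf Z$ holds their inner products with the basis. The matrices under the limit have entries in $[-1,1]$.

Suppose $n\ge1$. Fix the user sets, which can be done in at most $K^{n\Delta}$ ways, and regard the corners $\mathbf a_j$ as positive real variables. We have

$$\langle\mathbf d\mathbf x^{\mathbf p},\mathbf d'\mathbf x^{\mathbf q}\rangle=\frac{\langle\mathbf d,\mathbf d'\rangle}{\prod_\ell(p_\ell+q_\ell+1)}.$$

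Clearing denominators and applying Cramer's rule shows that the entries of $\mathbf Z^\intercal(\mathbf G+\theta I)^{-1}\mathbf Z$ are rational in $n(\Delta+\Gamma)+1$ variables. They have a common positive denominator and degree at most $(2n\Lambda|X|)^C$.

Fact 3 covers these matrices, and hence their limits, by finitely many closed cubes of side at most $\epsilon^2/r$. For each cube that contains some $\mathbf M(\mathcal A)$, select one such $n$-server space. Since $n,r\lesssim KP_\epsilon^\Gamma$ and $P_\epsilon\le t\log2P$, the resulting list has at most

$$\exp\big(Cn\Delta(t+\tau)\big)\le\exp\big(Cc_2KP_\epsilon^\Gamma t\big) \tag{15}$$

members. For $n=0$, the list consists of the zero space.

Every $\mathcal A$ has a listed $\mathcal A'$ with $\|\mathbf M(\mathcal A)-\mathbf M(\mathcal A')\|_{\rm op}\le\epsilon^2$. The distances from $\tilde f$ to these two spaces differ by at most $\epsilon\|f\|$. Therefore

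$$\operatorname{dist}(f,\mathcal A')\le\operatorname{dist}(f,\mathcal A)+2\|f-\tilde f\|+\epsilon\|f\|.$$

*c) Step 3: A lower bound on the number of servers.* If (14) holds and $\delta_n(f)<3\epsilon\sqrt V$, then some listed space has $\operatorname{dist}(f,\mathcal A')\le12\epsilon\sqrt V$. For a fixed $\mathcal A'$, this has probability at most

$$e^{72\epsilon V}\,\mathbb E\,e^{-\operatorname{dist}^2(f,\mathcal A')/(2\epsilon)}=e^{72\epsilon V}\det(I+\mathbf C/\epsilon)^{-1/2}.$$

Combine Lemma 4, (15) and $V\lesssim KP_\epsilon^\Gamma$. For small $c_2$ and $\epsilon_0$, the union bound is at most $\exp(-c_0KP_\epsilon^\Gamma t/4)\le1/4$. Hence

$$\Pr\big[\delta_n(f)\ge3\epsilon\sqrt V\big]\ge1/2.$$

Suppose now that $N\le(n+1)\binom L\Gamma/4$. For every demand, at most a quarter of the sets $Q$ have $N_Q>n$. In expectation, at least half of them have $\delta_n(f_Q)\ge3\epsilon\sqrt V$. By Lemma 1, the mean-square error is at least $\frac94\epsilon^2\binom L\Gamma V$, which violates (3). This proves (8), and Theorem 1 gives the last assertion. ∎

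**Remark 1.** Letting $\epsilon\downarrow0$ in (8) shows that (1) is optimal for lossless recovery up to a factor depending only on $\Gamma$.

**Remark 2.** Two other window conventions appear in [1]. Adding the exponent $0$ to every window does not affect the converse, because $\Pi_Q$ removes the extra monomials. Aligning windows to multiples of $\Lambda$ costs at most a factor $2^\Gamma$ in Theorem 1. Theorems 1 and 2 thus hold under either convention.

### C. Exact Asymptotic System Rate

**Theorem 3.** *Fix $K,L,\Gamma,\Delta,\Lambda$. Let $P\to\infty$ with $t/\log P\to\infty$ and $t/P\to0$. Put*

$$g=\Delta+\Lambda^\Gamma-1,\qquad\Omega_\epsilon=\binom L\Gamma\frac1{\Gamma!}\Big(\frac{2P_\epsilon}{\pi^2}\Big)^\Gamma.$$

*Under the Gaussian–uniform criterion (3),*

$$(1-o(1))\frac Kg\,\Omega_\epsilon\le N^*(\epsilon)\le(1+o(1))\Big\lceil\frac Kg\Big\rceil\Omega_\epsilon.$$

*In particular, if $g\mid K$, the optimal system rate is $(1+o(1))\,g/\Omega_\epsilon$.*

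*Proof.* Put $n_*=2P_\epsilon/\pi^2$, $\zeta=(\log(P/t))^{1/4}$ and $p_0=\lceil\zeta^2t\rceil$. Then $\zeta\to\infty$, $p_0=o(P_\epsilon)$ and $t\log(P/p_0)\sim P_\epsilon$. We use the function $\psi$ of Fact 1.

**Part I (Achievability).**

*a) Step 1: Nested families of windows.* Fix an integer $M$, and let $h=\pi^2\Lambda/(2t(1+1/M))$. Take all windows of length $\Lambda$ that start at $\lceil p_0e^{jh}\rceil$, $j\ge1$, and fit in $[P-1]$. They are eventually disjoint, because $p_0h\to\infty$. Their number is $n\sim(1+1/M)n_*/\Lambda$.

Give window $j$ the level $j\bmod M$. Add to level $0$ another $o(n)$ windows that cover the first $p_0$ and last $p_0$ elements of $[P-1]$. Let $\Pi_i$ project orthogonally onto the span of the monomials of levels below $i$, so that $\Pi_0=0$. We claim that, for large $P$,

$$\|(I-\Pi_i)x^p\|\le\exp\Big(-\frac iM\Big(1+\frac1{2M}\Big)t\Big)\|x^p\|,\qquad0\le i\le M,\ p\in[P-1]. \tag{16}$$

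First let $\zeta p_0\le p\le P/\zeta$. In any bounded neighborhood of $\log(p+\frac12)$, consider the points $\log(q+\frac12)$ of one level. Up to errors $o(h)$, they form an arithmetic progression with step $Mh$ and multiplicity $\Lambda$. Approximate $\psi$ from below by continuous functions of compact support and take Riemann sums. Uniformly in $p$, each level then contributes at least

$$(1-o(1))\frac{\Lambda}{Mh}\cdot\frac{\pi^2}2=(1-o(1))\Big(1+\frac1M\Big)\frac tM$$

to the sum in (17). This gives (16) for these $p$.

Any other $p$ either lies in an added window, or is within a factor $O(\zeta)$ of at least $p_0/2$ added exponents. In the latter case, $\psi(x)\ge2e^{-|x|}$ shows that the added exponents contribute $\gtrsim p_0/\zeta\ge\zeta t$. This proves (16).

*b) Step 2: A sparse grid of tiles.* Set $\Pi_{M+1}=I$. Expand a monomial with support $S$ as

$$\mathbf W^{\mathbf p}=\sum_{\mathbf i\in\{0,\dots,M\}^S}\ \prod_{\ell\in S}(\Pi_{i_\ell+1}-\Pi_{i_\ell})W_\ell^{p_\ell},$$

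and keep the terms with $\sum_\ell i_\ell<M$. By (16), the relative $L^2$ error is at most $(M+1)^\Gamma\epsilon^{1+1/(2M)}$, which is eventually below $\epsilon$. The demand coefficients are independent and centered, so making this replacement in every demand achieves (3).

The retained terms use only products of windows whose levels sum to less than $M$. For $|S|=\Gamma$, there are $(1+o(1))\binom{M-1+\Gamma}\Gamma(n/M)^\Gamma$ such tiles. Smaller supports contribute $o(n^\Gamma)$ tiles.

*c) Step 3: Serving a tile.* Split the users into $\lceil K/g\rceil$ groups of size at most $g$. A tile has dimension at most $\Lambda^\Gamma$. In a group of size $k$, select $\min(k,\Lambda^\Gamma)$ users whose polynomials on the tile span those of the whole group. One server sends each selected polynomial to its own user and to the at most $\Delta-1$ unselected users. Every user in the group can then decode its part.

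Each tile thus costs at most $\lceil K/g\rceil\Lambda^\Gamma$ servers. Multiplying by the number of tiles and letting $M\to\infty$ after $P\to\infty$ gives the upper bound.

**Part II (Converse).**

*a) Step 1: Counting significant directions.* The covariance of $f$ is $I_K\otimes\Sigma^{\otimes\Gamma}$, where $\Sigma=\sum_{p=1}^{P-1}(\frac p{p+1})^2x^p\otimes x^p$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Sigma$.

Fix $\alpha>0$ and take the exponents $\lceil p_0e^{jh}\rceil<P$, $j\ge1$, now with $h=\pi^2/(2\alpha t)$. There are $(1+o(1))\alpha n_*$ of them, with logarithmic spacing at least $h'=(1-o(1))h$. Since $\psi$ decreases on $(0,\infty)$,

$$2\sum_{j\ge1}\psi(jh')\le\frac{\pi^2}{2h'}=(\alpha+o(1))t.$$

By (17) and $\log P=o(t)$, each of these monomials is at distance at least $e^{-(\alpha+o(1))t}$ from the span of the others. The inverse squares of these distances are the diagonal entries of the inverse Gram matrix. Bounding its norm by its trace shows that every Gram eigenvalue is at least $e^{-(2\alpha+o(1))t}$.

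The weights in $\Sigma$ are at least $1/4$, so $\Sigma$ has at least as many eigenvalues obeying a bound of this form. Letting $\alpha$ range over arbitrarily fine finite grids gives

$$\mu_j\ge\exp(-2tj/n_*-o(t))\qquad\text{uniformly for }j\le n_*.$$

Fix $0<\kappa<1/2$ and put $\sigma=e^{-(1-\kappa)t}$. Counting the tuples with $j_1+\dots+j_\Gamma\le(1-2\kappa)n_*$, we find

$$r=(1+o(1))K(1-2\kappa)^\Gamma n_*^\Gamma/\Gamma!$$

orthonormal eigenvectors along which $f$ has variance at least $\sigma^2$. The corresponding coordinates of $f$ are distributed as $\mathbf y+\sigma\mathbf z$, where $\mathbf z\in\mathbb R^r$ is standard Gaussian and independent of $\mathbf y$.

*b) Step 2: Counting reachable points.* Let $n=\lfloor(1-\kappa)r/g\rfloor$ and $u=P\epsilon$. Then $\log(\sigma/u)=(\kappa-o(1))t$.

Normalize one non-zero entry of each $\mathbf d_j$ to $1$, letting idle servers send zero. There are at most $(K^\Delta P^\Gamma)^n$ choices of user sets, normalized entries and corners. For each choice, the $r$ coordinates of the decoded function are polynomials of degree at most two in $ng$ real parameters.

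Condition on $\mathbf y$. With probability $1-o(1)$, we have $\|\mathbf z\|_\infty\le r$. Any reachable point within distance $u$ of $\mathbf y+\sigma\mathbf z$ then lies in the cube of side $4\sigma r$ centered at $\mathbf y$. By Fact 3, the reachable points in that cube are covered by $(P^{O(1)}\sigma/u)^{ng}$ cubes of side at most $u$.

The probability that $\mathbf y+\sigma\mathbf z$ is within $u$ of a given small cube is at most $(3u/\sigma)^r$. Hence

$$\Pr[\delta_n(f)<u]\le o(1)+\exp\big(O(r\log P)-\kappa r\log(\sigma/u)\big)=o(1).$$

Since $L$ is fixed, $\delta_n(f_Q)\ge u$ holds for all $Q$ simultaneously with probability $1-o(1)$. If $N\le n\binom L\Gamma$, then for every demand some $Q$ has $N_Q\le n$. Lemma 1 gives mean-square error at least $(1-o(1))P^2\epsilon^2$, whereas (3) permits only $O(\epsilon^2\log^\Gamma P)$. Thus $N^*(\epsilon)>n\binom L\Gamma$, and letting $\kappa\downarrow0$ completes the proof. ∎

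## V. Evaluation of the Tradeoff

In the range where Theorem 2 is tight, the optimal number of servers has three regimes.

| Accuracy $t=\log(1/\epsilon)$ | Order of $N^*(\epsilon)\big/\big(K\binom L\Gamma\big)$ |
|---|---|
| $t\ge P$ | $P^\Gamma\big/(\Delta+\Lambda^\Gamma)$ |
| $\Lambda\le t\le P$ | $\big(t\log\frac{2P}t\big)^\Gamma\big/(\Delta+\Lambda^\Gamma)$ |
| $t\le\Lambda$ | $\big(t\log\frac{2P}t\big)^\Gamma\big/\big(\Delta+(t\log\frac{2\Lambda}t)^\Gamma\big)$ |

The lossless count (1) is therefore needed only when users require order $P$ digits of accuracy. In the next two comparisons, $K,L,\Gamma,\Delta$ are fixed and $\epsilon=1/P$.

**Short windows.** For fixed $\Lambda$, exact recovery needs $\Theta(P^\Gamma)$ servers. Lossy recovery needs $\Theta(\log^{2\Gamma}P)$.

**Long windows.** For $\Lambda=\lceil\sqrt P\rceil$, exact recovery needs $\Theta(P^{\Gamma/2})$ servers. Here $P_\epsilon/\Lambda_\epsilon\to2$, so lossy recovery needs only a bounded number. The last row of the table also shows diminishing returns: once $\Lambda$ exceeds $t$, a longer window helps only through its logarithm.

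## VI. Discussion and Conclusions

For Gaussian demands, uniform inputs and $\epsilon\le\min\{\epsilon_0(\Gamma),1/(K\Lambda\log2P)\}$, the accuracy–server tradeoff is obtained, up to factors depending on $\Gamma$, by replacing each degree in (1) with its effective degree. Theorem 1 holds for every real input law with finite moments, so the uniform law is a worst case in this range, up to the same factors. The saving relies on the inputs being real. On the complex unit circle, monomials are orthonormal and have no comparable low-rank approximation.

Several questions remain open. At coarser accuracy, Theorems 1 and 2 differ by a factor of up to $1+\tau/t$. The leading constant is determined only in the regime of Theorem 3. Finally, the model does not charge for arithmetic precision, and approximations by sparse sets of monomials can have large coefficients [14]. It would be useful to know the tradeoff under a joint constraint on word length.

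## Appendix

### A. Classical Tools

**Fact 1 (Cauchy–Müntz formulas [5]).** For distinct $q_j\ge0$, the normalized monomials $x^{q_j}/\|x^{q_j}\|$ in $L^2[0,1]$ have Gram determinant $\prod_{i<j}\big(\frac{q_i-q_j}{q_i+q_j+1}\big)^2$. Consequently,

$$\frac{\operatorname{dist}(x^p,\operatorname{span}\{x^{q_j}\})}{\|x^p\|}=\prod_j\frac{|p-q_j|}{p+q_j+1}=\exp\Big(-\sum_j\psi\Big(\log\frac{p+1/2}{q_j+1/2}\Big)\Big), \tag{17}$$

where $\psi(x)=-\log|\tanh(x/2)|=2\sum_{k\ge1\text{ odd}}e^{-k|x|}/k$. Termwise integration gives $\int_{\mathbb R}\psi=\pi^2/2$.

**Fact 2 (All-pass filters).** For each $q\ge0$, there is an isometry $T$ of the real space $L^2[0,1]$ such that

$$\langle Tg,x^p\rangle=\frac{p-q}{p+q+1}\langle g,x^p\rangle\qquad\text{for all }p\ge0.$$

Indeed, the unitary map $g\mapsto g(e^{-y})e^{-y/2}$ onto $L^2(0,\infty)$ turns $\langle g,x^p\rangle$ into a Laplace transform at $s=p+\frac12$. Take $T$ to be the causal all-pass filter with transfer function $(s-q-\frac12)/(s+q+\frac12)$. Composing these filters over $q\in G_\ell$, in the variable $x_\ell$, gives the isometry $T_\ell$ of Lemma 3.

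**Fact 3 (Covering rational images).** Let $\varphi=(u_1,\dots,u_r)/u_0$ be defined on $\Theta\subseteq\mathbb R^k$, where the $u_i$ are polynomials of degree at most $d$, with $d\ge1$, and $u_0>0$ on $\Theta$. For a positive integer $M$, the part of $\varphi(\Theta)$ in any cube of side $M\sigma$ is covered by at most $(50dr(M+1))^k$ closed cubes of side $\sigma$.

To see this, use the bound of Warren and Pollack–Roy [15, Theorem 6.2.1], which implies that $s$ polynomials of degree at most $d$ in $k$ variables have at most $(50ds)^k$ sign patterns. Apply it to the polynomials $u_i-\gamma u_0$, where $\gamma$ runs over the $M+1$ grid levels in coordinate $i$. Points of the cube with the same sign pattern lie in one closed grid cube.

### B. Multi-Shot Scenario

In the $T$-shot model of [1], a server sends $T$ signals using the same windows and the same user set. Let $N_T^*(\epsilon)$ be the corresponding optimum under (3).

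**Corollary 1.** *For all $T\ge1$ and $0<\epsilon\le\min\{\epsilon_0,1/(K\Lambda\log2P)\}$,*

$$N_T^*(\epsilon)\asymp\binom L\Gamma\frac{KP_\epsilon^\Gamma}{\min\{T(\Delta+\Lambda_\epsilon^\Gamma),\ \Delta\Lambda_\epsilon^\Gamma\}}.$$

*Proof.* In the proof of Theorem 1, a tile of dimension $m$ can be delivered to $\Delta$ users by $\lceil\min(\Delta,m)/T\rceil$ servers. Summing over tiles and user groups gives the upper bound.

Conversely, a $T$-shot server can be replaced by $T$ single-shot servers. It can also be replaced by $\Delta$ single-shot servers that each reach one user, sending the combination that this user would have formed. Applying Theorem 2 to both replacements, and using $\Lambda_\epsilon\ge\log2$, gives the lower bound. ∎
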